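\documentclass[a4paper,UKenglish]{lipics}

\usepackage{microtype}
\usepackage{amsmath,amssymb}

\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\imp}{\twoheadrightarrow}
\newcommand{\lnk}[1]{\stackrel{#1}{\longleftrightarrow}}

\title{On terminating improvement beyond two players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Nash equilibrium, game forms, finite improvement property, weak acyclicity, forbidden substructures, coNP-completeness}

\begin{document}

\maketitle

\begin{abstract}
A finite game structure in normal form is acyclic if selfish improvement terminates for all acyclic preferences of the players. With two players this is known to hold iff the structure has no forbidden $2\times 2$ rectangle, and a multi-player counterpart was left open. This article shows that for every fixed number $n\geq 3$ of players, deciding acyclicity of a structure given as a table is coNP-complete, whereas time $O(N\log N)$ suffices for two players and $N$ profiles. It also finds the exact scope of the rectangle criterion: for $n\geq 2$ players and at most $k\geq 2$ outcomes, the criterion is valid iff $n=2$ or $(n,k)=(3,2)$. In every other case no finite list of forbidden substructures characterises acyclicity, and the absence of forbidden rectangles does not even guarantee a pure Nash equilibrium.

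One may ask instead that, for all acyclic preferences, some improvement path lead from each profile to a Nash equilibrium. Deciding this is shown to be coNP-complete already for two players.
\end{abstract}

\section{Introduction}

A pure Nash equilibrium (NE) is especially convincing when the players cannot fail to reach it by improving their outcomes one at a time. This is the finite improvement property (FIP) of Monderer and Shapley~\cite{MS96}. Whoever designs the rules of a game seldom knows the preferences of the players, hence the question: which rules guarantee the FIP regardless of the preferences? The definitions below separate the rules from the preferences, mostly in the terminology of Le Roux~\cite{LeRoux14}.

\begin{definition}[Structures and games]
A \emph{game structure}, also known as a game form, consists of a set $A$ of players, a set $S_a$ of strategies for each $a\in A$, a set $O$ of outcomes, and a function $v:\prod_{a\in A}S_a\to O$. All these sets are finite and non-empty. The arguments of $v$ are the \emph{profiles}. The \emph{$a$-line} of a profile $s$ is the set of the profiles that agree with $s$ on all components but possibly that of $a$. A \emph{game} is a structure together with a binary relation $\prec_a$ over $O$ for each player $a$, her \emph{preference}.
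\end{definition}

Outcomes outside the range of $v$ are ignored. In algorithmic statements a structure is given by the full table of $v$.

\begin{definition}[Improvement, cycles, and girth]
In a game, $s\imp_a s'$ means that $s'$ is on the $a$-line of $s$ and $v(s)\prec_a v(s')$. This is an \emph{improvement step} with \emph{mover} $a$. An NE is a profile from which no step starts. A \emph{cycle} is a closed path of steps through pairwise distinct profiles.

A structure is \emph{cyclic} if some acyclic preferences turn it into a game with a cycle, and \emph{acyclic} otherwise. The \emph{girth} of a cyclic structure is the least length of a cycle, over all acyclic preferences.
\end{definition}

By finiteness, the acyclic structures are those that guarantee the FIP. Deleting strategies preserves acyclicity, which suggests describing it by forbidden substructures.

\begin{definition}[Rectangles and obstructions]
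Restricting each $S_a$ to a non-empty subset yields a \emph{substructure} of a structure, or a \emph{subgame} of a game. A \emph{rectangle} is a substructure where two players have two strategies each and the other players have one. It is \emph{forbidden} if each of its four sides joins two distinct outcomes. An \emph{obstruction} is a cyclic structure whose proper substructures are all acyclic.
\end{definition}

The two-player case is settled by Theorem~\ref{thm:known} below, which is stated as in~\cite{LeRoux14}. The equivalence of Assertions~\ref{k1} and~\ref{k3} had been obtained earlier by Boros, Gurvich, Makino, and Papp~\cite{BGMP10}, who call these structures totally tight.

\begin{theorem}[\cite{BGMP10,LeRoux14}]\label{thm:known}
For a two-player structure, the following are equivalent.
\begin{enumerate}
\item\label{k1} It has no forbidden rectangle.
\item\label{k2} No acyclic preferences yield a cycle of length four.
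\item\label{k3} It is acyclic.
\item\label{k4} For all acyclic preferences, every subgame has an NE.
\end{enumerate}
\end{theorem}

So the forbidden rectangles are the only two-player obstructions, and acyclicity is decidable in time quadratic in the number $N$ of profiles. Le Roux asked whether and how this extends to three players. He gave examples showing that neither the rectangles nor the $2\times2\times2$ substructures suffice. This left room for a longer list of obstructions, or at least for some polynomial-time test.

Section~\ref{sect:ring} rules out such a test unless $\mathrm{P}=\mathrm{NP}$. It builds three-player structures, called rings, where every cycle has to pass through a prescribed series of gadgets. Theorem~\ref{thm:conp} deduces that acyclicity is coNP-complete for every fixed $n\geq3$, and that it remains hard on structures that satisfy Assertions~\ref{k1}, \ref{k2}, and~\ref{k4}. For two players, the quadratic bound is lowered to $O(N\log N)$.

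Section~\ref{sect:scope} rules out a finite list unconditionally. Theorem~\ref{thm:scope} shows that Theorem~\ref{thm:known} does extend to three players with two outcomes, and to no other numbers $n\geq 3$ of players and $k\geq2$ of outcomes. Already for $(n,k)=(3,3)$ and $(n,k)=(4,2)$ there are infinitely many obstructions, and both implications \ref{k1}$\Rightarrow$\ref{k4} and \ref{k4}$\Rightarrow$\ref{k3} fail. Then Section~\ref{sect:girth} finds what replaces the length four in Assertion~\ref{k2}: for three players and a fixed $k\geq3$, the largest possible girth is linear in the total number of strategies.

Let us make three remarks on related work. First, Kukushkin~\cite{Kukushkin11} described the multi-player structures where \emph{coalitional} improvement always terminates, and gave partial results for individual improvement. Second, Boros, \v{C}epek, and Gurvich~\cite{BCG12} studied the three-player structures that still have no forbidden rectangle when any two players are merged into one. They proved that these always have NE but may be cyclic; see~\cite{Gurvich17} for a survey. The same authors~\cite{BCG17} give hardness results and an infinite family of minimal counterexamples for a different property of structures, separability. Third, the constructions below place a few special profiles on a constant background. Meir, Polukarov, Rosenschein, and Jennings~\cite{MPRJ16} used this device to obtain acyclic structures, by keeping the special profiles far apart. Here the special profiles are chained together instead.

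Lastly, a game is weakly acyclic~\cite{Young93} if from every profile some improvement path reaches an NE. Le Roux~\cite{LeRoux14} also asked for an analogue of Theorem~\ref{thm:known} for weak acyclicity, even with two players. Section~\ref{sect:weak} shows that the corresponding two-player decision problem is coNP-complete.

\section{Rings and terminating improvement in 3-player games}\label{sect:ring}

Let us call a cycle \emph{alternating} if any two consecutive steps have different movers. Observation~\ref{obs:basic} below collects three elementary facts, which are proved in the appendix.

\begin{observation}\label{obs:basic}\hfill
\begin{enumerate}
\item\label{b1} Given a cycle for acyclic preferences, the profiles at which its mover changes form an alternating cycle for any linear extensions of these preferences.
\item\label{b2} For suitable linear preferences, a forbidden rectangle is a cycle of length four, and thus a subgame without NE.
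\item\label{b3} Let $h$ be a function defined on $O$. The improvement steps that acyclic preferences induce on the structure $h\circ v$ are also induced on $v$ by some acyclic preferences.
\end{enumerate}
\end{observation}

Let $\mathcal{C}=(C_j)_{j\in\mathbb{Z}_m}$ be a family of non-empty subsets of a finite set $V$, where $m\geq3$ and $V\cap\{0,1,2\}=\emptyset$. A set $T\subseteq V$ \emph{splits} $\mathcal{C}$ if every $C_j$ meets both $T$ and $V\setminus T$. Deciding whether a family can be split is NP-complete~\cite{Lovasz73}, see also~\cite[Problem SP4]{GJ79}. (Repeating sets ensures $m\geq 3$.) Definition~\ref{def:ring} below turns such a family into a structure. Indices are taken modulo $m$.

\begin{definition}[Ring]\label{def:ring}
The \emph{ring} $R(\mathcal{C})$ has players $a,b,c$, outcomes in $V\cup\{0,1\}$, and strategy sets
\[S_a=\{x_j,w_j\mid j\in\mathbb{Z}_m\},\qquad S_b=\{y_j^e\mid j\in\mathbb{Z}_m,\ e\in C_j\},\qquad S_c=\{z_j\mid j\in\mathbb{Z}_m\}.\]
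For $j\in\mathbb{Z}_m$ and $e\in C_j$ let us name five profiles:
\begin{gather*}
\alpha_j^e=(x_j,y_j^e,z_j),\qquad \beta_j^e=(w_j,y_j^e,z_j),\qquad \gamma_j^e=(x_{j+1},y_j^e,z_j),\\
\delta_j^e=(x_{j+1},y_j^e,z_{j+1}),\qquad \zeta_j^e=(x_j,y_j^e,z_{j-1}).
\end{gather*}
Let $v(\alpha_j^e)=v(\gamma_j^e)=v(\delta_j^e)=1$ and $v(\beta_j^e)=e$. All other profiles, including the $\zeta_j^e$, have outcome $0$.
\end{definition}

The left-hand table below shows the outcomes when $b$ plays $y_j^e$. The omitted rows and columns contain only $0$. The right-hand table locates the named profiles.
\[
\begin{array}{c|c|c|c|}
\multicolumn{1}{c}{}&\multicolumn{1}{c}{z_{j-1}}&\multicolumn{1}{c}{z_j}&\multicolumn{1}{c}{z_{j+1}}\\
\cline{2-4}
x_j&0&1&0\\ \cline{2-4}
w_j&0&e&0\\ \cline{2-4}
x_{j+1}&0&1&1\\ \cline{2-4}
\end{array}
\hspace{2cm}
\begin{array}{c|c|c|c|}
\multicolumn{1}{c}{}&\multicolumn{1}{c}{z_{j-1}}&\multicolumn{1}{c}{z_j}&\multicolumn{1}{c}{z_{j+1}}\\
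\cline{2-4}
x_j&\zeta_j^e&\alpha_j^e&\\ \cline{2-4}
w_j&&\beta_j^e&\\ \cline{2-4}
x_{j+1}&&\gamma_j^e&\delta_j^e\\ \cline{2-4}
\end{array}
\]

Player $a$ cannot improve directly from $\alpha_j^e$ to $\gamma_j^e$, since both have outcome $1$. She can get from $x_j$ to $x_{j+1}$ via $w_j$, provided that $b$ meanwhile replaces an outcome that $a$ ranks above $1$ with one that $a$ ranks below $1$. Lemma~\ref{lem:rigid} below says that every cycle makes such a detour, forwards or backwards, for every $j$.

\begin{lemma}\label{lem:rigid}
Let $\Gamma$ be a cycle in $R(\mathcal{C})$ for some acyclic preferences. Then $\mathcal{C}$ can be split. Moreover, for every $j$ there are distinct $d,e\in C_j$ such that $\Gamma$ visits $\zeta_j^d$, $\alpha_j^d$, $\beta_j^d$, $\beta_j^e$, and $\gamma_j^e$. In particular, $\Gamma$ has length at least $5m$.
\end{lemma}

\begin{proof}
By Observation~\ref{obs:basic}.\ref{b1} we may assume that the preferences are linear and that $\Gamma$ is alternating. So at each of its profiles $\Gamma$ uses the lines of two different players, and both lines contain a non-zero outcome. Let $X_j:=\{x_j,w_j,x_{j+1}\}$. Since $m\geq3$, we have $X_j\cap X_{j+1}=\{x_{j+1}\}$, and $X_j\cap X_l=\emptyset$ for $l\notin\{j-1,j,j+1\}$. By Definition~\ref{def:ring}, for a profile $s=(p,y_j^e,z_l)$,
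\begin{itemize}
\item its $a$-line contains a non-zero outcome iff $l\in\{j,j+1\}$,
\item its $b$-line contains a non-zero outcome iff $p\in X_l$,
\item its $c$-line contains a non-zero outcome iff $p\in X_j$.
\end{itemize}

Let us first assume that $s$ is on $\Gamma$ and that $v(s)=0$. At least two of the three conditions hold. If $l=j$, then $p\in X_j$, which contradicts $v(s)=0$. So two cases remain.
\begin{itemize}
\item[(i)] $l=j+1$. Then $p\neq x_{j+1}$ since $s\neq\delta_j^e$, so the second and third conditions do not both hold. Therefore $\Gamma$ uses the $a$-line of $s$. The only non-zero profile of this line is $\delta_j^e$, so $\delta_j^e$ is on $\Gamma$.
\item[(ii)] $l\notin\{j,j+1\}$. Then $p\in X_j\cap X_l$, so $l=j-1$ and $p=x_j$, that is, $s=\zeta_j^e$.
\end{itemize}
In both cases the following holds:
\begin{equation}\label{eq:zero}
p\neq x_l\quad\text{and}\quad p\neq x_{j+1}.
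\end{equation}

Let us now assume that some $\delta_i^d=(x_{i+1},y_i^d,z_{i+1})$ is on $\Gamma$. One of its two neighbours on $\Gamma$, say $s=(p,y_j^e,z_l)$, lies on its $b$-line or on its $c$-line. These lines contain only the outcomes $0$ and $1$, so $v(s)=0$. But $p=x_l$ on the $b$-line and $p=x_{j+1}$ on the $c$-line, which contradicts~(\ref{eq:zero}). So no $\delta_i^d$ is on $\Gamma$, and Case~(i) does not occur.

Thus $\Gamma$ visits only profiles named $\alpha$, $\beta$, $\gamma$, or $\zeta$. Among these, the pairs that lie on a common line and have distinct outcomes are exactly the following, where the label is the owner of the line:
\[
\zeta_j^e\lnk{c}\alpha_j^e,\qquad
\alpha_j^e\lnk{a}\beta_j^e,\qquad
\beta_j^d\lnk{b}\beta_j^e\ \ (d\neq e),\qquad
\beta_j^e\lnk{a}\gamma_j^e,\qquad
\gamma_j^e\lnk{b}\zeta_{j+1}^{d}.
\]
Each profile occurs in this list with at most two labels, so if it is on $\Gamma$, then $\Gamma$ uses one pair of each label there. It follows that the $\beta$-profiles occur on $\Gamma$ in segments $s\imp_a\beta_j^d\imp_b\beta_j^e\imp_a s'$ with $s\in\{\alpha_j^d,\gamma_j^d\}$ and $s'\in\{\alpha_j^e,\gamma_j^e\}$. Let us call such a segment a \emph{$j$-visit}. It implies
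\begin{equation}\label{eq:split}
e\prec_a 1\prec_a d.
\end{equation}
Any two successive visits are joined by a path of the form $\gamma_j^e\lnk{b}\zeta_{j+1}^{d}\lnk{c}\alpha_{j+1}^{d}$, and $\Gamma$ consists of visits and joining paths only. Following a joining path from left to right requires $1\prec_b0$, and from right to left it requires $0\prec_b1$. So all of them are followed in the same direction. Hence either all visits start at an $\alpha$ and end at a $\gamma$, or all do the reverse. Read in the suitable direction, $\Gamma$ is therefore a concatenation of blocks
\[\zeta_j^d,\ \alpha_j^d,\ \beta_j^d,\ \beta_j^e,\ \gamma_j^e\qquad(d\neq e),\]
where $j$ increases by one from each block to the next. Since $\Gamma$ is closed, every $j\in\mathbb{Z}_m$ occurs. By~(\ref{eq:split}), the set $\{o\in V\mid 1\prec_a o\}$ splits $\mathcal{C}$.
\end{proof}

Lemma~\ref{lem:split} below is a strong converse. A step is \emph{maximising} if the mover obtains a best outcome of her line.

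\begin{lemma}\label{lem:split}
Let $T$ split $\mathcal{C}$. Let $u(1):=1$, let $u(o):=2$ for $o\in T$, and let $u(o):=0$ for all other outcomes. If $a$ and $c$ maximise $u$ while $b$ minimises it, $R(\mathcal{C})$ has a cycle of $5m$ maximising steps.
\end{lemma}

\begin{proof}
For each $j$ let $d_j\in C_j\cap T$ and $e_j\in C_j\setminus T$, and let us concatenate the paths
\[\zeta_j^{d_j}\imp_c\alpha_j^{d_j}\imp_a\beta_j^{d_j}\imp_b\beta_j^{e_j}\imp_a\gamma_j^{e_j}\imp_b\zeta_{j+1}^{d_{j+1}}.\]
The values of $u$ along such a path are $0,1,2,0,1,0$, so these are improvement steps. The second, third, and fifth steps reach a value that is globally optimal for the mover. The first and fourth steps take place on lines where $u\leq1$.
\end{proof}

Whether or not $\mathcal{C}$ can be split, the ring passes the three other tests of Theorem~\ref{thm:known}.

\begin{lemma}\label{lem:ring-ne}
Every ring satisfies Assertions~\ref{k1}, \ref{k2}, and~\ref{k4} of Theorem~\ref{thm:known}.
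\end{lemma}

\begin{proof}
Assertion~\ref{k2} holds by Lemma~\ref{lem:rigid}, and Assertion~\ref{k1} follows by Observation~\ref{obs:basic}.\ref{b2}. A subgame without cycles has an NE. By Lemma~\ref{lem:rigid}, a subgame with a cycle contains $w_1$, $z_2$, and some $y_0^e$. The three lines of $(w_1,y_0^e,z_2)$ contain only the outcome $0$, so this profile is an NE.
\end{proof}

Theorem~\ref{thm:conp} below is the first main result. It gives the complexity of acyclicity for every number of players.

\begin{theorem}\label{thm:conp}
Let $n\geq 2$ be fixed, and consider the problem of deciding whether an $n$-player structure, given as a table with $N$ entries from $\{1,\dots,N\}$, is acyclic.
\begin{enumerate}
\item\label{c1} For $n=2$ it is solvable in time $O(N\log N)$ on a random access machine.
\item\label{c2} For $n\geq3$ it is coNP-complete.
\item\label{c3} Even among the three-player structures that satisfy Assertions~\ref{k1}, \ref{k2}, and~\ref{k4} of Theorem~\ref{thm:known}, it is NP-hard to distinguish those with a maximising cycle for some zero-sum payoffs, with three values per player, from the acyclic ones.
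\end{enumerate}
\end{theorem}

\begin{proof}
Claim~\ref{c1} is proved in the appendix. The ring $R(\mathcal{C})$ has $2m^2\sum_j|C_j|$ profiles and is computable from $\mathcal{C}$ in polynomial time. If $\mathcal{C}$ cannot be split, the ring is acyclic by Lemma~\ref{lem:rigid}. Otherwise it has a maximising cycle for the payoffs $(u,-2u,u)$, by Lemma~\ref{lem:split}. Together with Lemma~\ref{lem:ring-ne}, this proves Claim~\ref{c3} and coNP-hardness for $n=3$. Adding players with one strategy each yields hardness for larger $n$. Finally, by Observation~\ref{obs:basic}.\ref{b1}, cyclicity is certified by $n$ linear orders and a list of at most $N$ profiles, so the problem is in coNP.
\end{proof}

The hardness needs an unbounded number $k$ of outcomes, since one may always try all the $(k!)^n$ tuples of linear orders. The next section shows that bounding $k$ nevertheless restores a finite list of obstructions in one case only.

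\section{The exact scope of the forbidden rectangles}\label{sect:scope}

Let us begin with the positive case. Lemma~\ref{lem:one-vs-all} below deals with a win-lose game where one player faces all the others.

\begin{lemma}\label{lem:one-vs-all}
Let a structure with outcomes $0$ and $1$ have no forbidden rectangle. If one player $a$ prefers $1$ and all the other players prefer $0$, the game has no cycle. Consequently, every three-player structure with at most two outcomes and no forbidden rectangle is acyclic.
\end{lemma}

\begin{proof}
For a profile $s$, let $W(s)\subseteq S_a$ be the set of the strategies that yield $1$ on the $a$-line of $s$. The steps of $a$ do not change $W$. Let $s\imp_b s'$ with $b\neq a$, so $s_a\in W(s)\setminus W(s')$. If there were some $x\in W(s')\setminus W(s)$, the strategies $s_a,x$ of $a$ and $s_b,s'_b$ of $b$ would span a forbidden rectangle through $s$. So $W(s')\subsetneq W(s)$. A cycle would therefore consist of steps of $a$ only, which is impossible.

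For the second claim it suffices to consider linear preferences. If the three players agree, there is no cycle. Otherwise one of them opposes the other two, and the first claim applies up to renaming the outcomes.
\end{proof}

Allowing a third outcome already yields arbitrarily large obstructions.

\begin{lemma}\label{lem:three}
For every $m\geq3$ there is a three-player obstruction $R_m$ of size $2m\times2m\times m$, with three outcomes and girth $5m$, that satisfies Assertions~\ref{k1}, \ref{k2}, and~\ref{k4} of Theorem~\ref{thm:known}.
\end{lemma}

\begin{proof}
Let $C_j:=\{d,e\}$ for all $j$, let $v$ be the outcome function of $R(\mathcal{C})$, and let $u$ be as in Lemma~\ref{lem:split} for $T:=\{d\}$. Let $R_m$ be the structure $u\circ v$. It has a cycle of length $5m$ by Lemma~\ref{lem:split}. By Observation~\ref{obs:basic}.\ref{b3} and Lemma~\ref{lem:rigid}, each of its cycles has length at least $5m$ and involves all the strategies $x_j$, $w_j$, $y_j^d$, $y_j^e$, and $z_j$. So $R_m$ is an obstruction of girth $5m$. It inherits Assertions~\ref{k2} and~\ref{k4} from $R(\mathcal{C})$ by Observation~\ref{obs:basic}.\ref{b3}, and Assertion~\ref{k1} follows by Observation~\ref{obs:basic}.\ref{b2}.
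\end{proof}

With three outcomes, the absence of forbidden rectangles does not guarantee an NE either. In the structure $Q$ below, $a$ picks the row, $b$ the column, and $c$ the table.
\[
\begin{array}{c|c|c|}
\multicolumn{1}{c}{c_1}&\multicolumn{1}{c}{b_1}&\multicolumn{1}{c}{b_2}\\ \cline{2-3}
a_1&2&1\\ \cline{2-3}
a_2&0&0\\ \cline{2-3}
\end{array}
\hspace{2cm}
\begin{array}{c|c|c|}
\multicolumn{1}{c}{c_2}&\multicolumn{1}{c}{b_1}&\multicolumn{1}{c}{b_2}\\ \cline{2-3}
a_1&0&1\\ \cline{2-3}
a_2&0&2\\ \cline{2-3}
\end{array}
\]

\begin{observation}\label{obs:cube}
The structure $Q$ has no forbidden rectangle. If $a$ and $b$ maximise the outcome while $c$ minimises it, there is no NE.
\end{observation}

\begin{proof}
Each of the six rectangles contains one of the constant lines $(a_2,\cdot,c_1)$, $(\cdot,b_1,c_2)$, and $(a_1,b_2,\cdot)$. Player $c$ can turn each $2$ into a $0$. Within each table, the $1$ shares a row or a column with the $2$, and each $0$ shares a row or a column with a positive entry.
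\end{proof}

It remains to consider four players and two outcomes. In Definition~\ref{def:helix} below the strategy sets are disjoint, so a profile is written as a four-element set. Players are numbered modulo $4$.

\begin{definition}[Helix]\label{def:helix}
For $m\geq2$, the \emph{helix} $H_m$ has players $0,1,2,3$, and the strategies of Player $p$ are the $t\in\mathbb{Z}_{4m}$ with $t\equiv p\pmod 4$. The profiles $\sigma_t:=\{t,t+1,t+2,t+3\}$, where $t\in\mathbb{Z}_{4m}$, have outcome $1$. All other profiles have outcome $0$.
\end{definition}

\begin{lemma}\label{lem:helix}
The helix $H_m$ is an obstruction of girth $4m$ and has no forbidden rectangle. For suitable linear preferences $H_2$ has no NE, whereas $H_m$ satisfies Assertion~\ref{k4} of Theorem~\ref{thm:known} for all $m\geq3$.
\end{lemma}

\begin{proof}
Let $\tau_t:=\{t,t+2,t+3,t+5\}$. Its only two consecutive elements are $t+2$ and $t+3$, so the $\tau_t$ are pairwise distinct and have outcome $0$. The paths
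\[\sigma_t\lnk{t+1}\tau_t\lnk{t}\sigma_{t+2}\]
form two disjoint polygons of length $4m$, one for the even $t$ and one for the odd $t$. Each polygon involves all the strategies. If the even players prefer $1$ and the odd players prefer $0$, the first polygon is a cycle.

Conversely, let us consider a cycle for any acyclic preferences. Its outcomes alternate between $0$ and $1$, so consecutive steps have different movers. So two successive profiles with outcome $1$ have exactly two strategies in common. Since $4m\geq8$, they are $\sigma_t$ and $\sigma_{t+2}$ for some $t$, in some order. The only profiles that share a line with both are $\sigma_{t+1}$ and $\tau_t$, and $\sigma_{t+1}$ has outcome $1$, so the cycle passes through $\tau_t$. Hence the cycle is one of the two polygons. This and Observation~\ref{obs:basic}.\ref{b2} prove the first sentence.

The sixteen profiles of $H_2$ are the $\sigma_t$ and the $\tau_t$. At $\sigma_t$, Players $t+1$ and $t+2$ can each obtain $0$, by moving to $\tau_t$ and $\tau_{t-2}$, respectively. At $\tau_t$, Players $t$ and $t+1$ can each obtain $1$. Each of these two pairs has an even and an odd player, so the preferences above yield no NE.

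Let $m\geq3$. The proper subgames have no cycle, so they have NE. The profile $\{0,1,6,7\}$ has at most two elements in common with each $\sigma_t$. So its four lines contain only the outcome $0$, and it is an NE of the whole game.
\end{proof}

Theorem~\ref{thm:scope} below is the second main result. It says that several weakenings of Theorem~\ref{thm:known} all hold in the same cases as the full statement.

\begin{theorem}\label{thm:scope}
Let $n,k\geq2$, and let $\mathcal{G}$ be the class of the structures with $n$ players and at most $k$ outcomes. The following are equivalent.
\begin{enumerate}
\item\label{s1} Either $n=2$, or $n=3$ and $k=2$.
\item\label{s2} The four assertions of Theorem~\ref{thm:known} are equivalent for every structure in $\mathcal{G}$.
\item\label{s3} Every structure in $\mathcal{G}$ without forbidden rectangles has an NE for all linear preferences.
\item\label{s4} Every structure in $\mathcal{G}$ whose subgames all have NE, for all acyclic preferences, is acyclic.
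\item\label{s5} The cyclic structures in $\mathcal{G}$ have bounded girth.
\item\label{s6} Up to renaming, $\mathcal{G}$ contains finitely many obstructions.
\end{enumerate}
\end{theorem}

\begin{proof}
\ref{s1}$\Rightarrow$\ref{s2}: for any number of players, acyclicity implies Assertions~\ref{k2} and~\ref{k4} of Theorem~\ref{thm:known}, and each of these excludes forbidden rectangles by Observation~\ref{obs:basic}.\ref{b2}. The absence of forbidden rectangles implies acyclicity by Theorem~\ref{thm:known} if $n=2$, and by Lemma~\ref{lem:one-vs-all} if $(n,k)=(3,2)$.

Statement~\ref{s2} directly implies Statements~\ref{s3}, \ref{s4}, and~\ref{s5}. It also implies Statement~\ref{s6}, since the obstructions are then the forbidden rectangles.

Let us assume that Statement~\ref{s1} fails, so either $n,k\geq3$ or $n\geq4$. Adding players with one strategy each affects none of the properties involved. If $n,k\geq3$, then $Q$ refutes Statement~\ref{s3}, and the $R_m$ refute Statements~\ref{s4}, \ref{s5}, and~\ref{s6}. If $n\geq4$, then $H_2$ refutes Statement~\ref{s3}, and the $H_m$ with $m\geq3$ refute the other three.
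\end{proof}

\subsection{The length of the shortest cycles}\label{sect:girth}

Although the girth is unbounded for three players, Proposition~\ref{prop:girth} below controls it by the number of strategies rather than by the number of profiles. The girth of $R_m$ equals its total number $5m$ of strategies, so for each fixed $k\geq3$ the bound is optimal up to a constant factor.

\begin{proposition}\label{prop:girth}
A three-player structure with at most $k$ outcomes is acyclic iff no acyclic preferences yield a cycle of length at most $2k(|S_a|+|S_b|+|S_c|)$.
\end{proposition}

\begin{proof}
Let the structure be cyclic. By Observation~\ref{obs:basic}.\ref{b2} we may assume that it has no forbidden rectangle. Let us fix linear preferences with a cycle, and let $\Gamma$ be a shortest cycle for them. It is alternating by Observation~\ref{obs:basic}.\ref{b1}. Let us label each profile of $\Gamma$ with the mover $p$ of the incoming step, the mover $q$ of the outgoing step, the strategy of the third player, and the outcome $o$. There are at most $2k(|S_a|+|S_b|+|S_c|)$ labels, so it suffices to show that none is repeated.

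Let us assume that $s\neq t$ have the same label. Showing only the components of $p$ and $q$, let $r:=(t_p,s_q)$ and $r':=(s_p,t_q)$. One of $r$ and $r'$ has outcome $o$. Indeed, either $\{r,r'\}=\{s,t\}$, or $s,r,t,r'$ form a rectangle, which has a constant side. Up to swapping $s$ and $t$, let $v(r)=o$. Let $s^-$ precede $s$ and let $t^+$ follow $t$ on $\Gamma$. Then $s^-\imp_p r\imp_q t^+$. Also $t^+\neq s$, since $v(t^+)\neq o$. So replacing the part of $\Gamma$ from $s$ to $t$ with the single profile $r$ yields a shorter closed path of steps, hence a shorter cycle, a contradiction.
\end{proof}

\section{Weakly terminating improvement in 2-player games}\label{sect:weak}

Let us call a structure \emph{weakly acyclic} if all acyclic preferences turn it into a weakly acyclic game. Forbidden rectangles are now allowed, and this makes room for a ring with only two players. As in an example from~\cite{LeRoux14}, a background outcome that both players dislike will confine them to a small set of profiles.

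In Definition~\ref{def:weak} below the strategies are the vertices of a bipartite graph, and the profiles with non-zero outcome are its edges. A step from one edge to another keeps one vertex, its \emph{pivot}. The mover is the player who does not own the pivot.

\begin{definition}[Two-player ring]\label{def:weak}
Let $\mathcal{C}$ be as in Section~\ref{sect:ring}, and let $D_{2j}:=D_{2j+1}:=C_j$. The structure $R'(\mathcal{C})$ has players $a$ and $b$ and outcomes $V\cup\{0,1,2\}$.
\begin{itemize}
\item For $t\in\mathbb{Z}_{2m}$ there are strategies $p_t$ and $r_t$, owned by $a$ if $t$ is even and by $b$ if $t$ is odd. For $e\in D_t$ there is a strategy $q_t^e$, owned by the other player.
\item The edges $p_tq_t^e$, $q_t^er_t$, and $r_tp_{t+1}$ have outcomes $e$, $1$, and $2$, respectively.
\item For every outcome $o$, including $0$, there are further strategies $f_o$ of $a$ and $g_o$ of $b$, and $v(f_o,g_o)=o$.
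\item All other profiles have outcome $0$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:weak}
If $\mathcal{C}$ can be split, some linear preferences turn $R'(\mathcal{C})$ into a game that is not weakly acyclic. Otherwise $R'(\mathcal{C})$ is weakly acyclic.
\end{lemma}

\begin{proof}
Let $T$ split $\mathcal{C}$, and let us choose linear orders such that, elementwise,
\[0\prec_a V\setminus T\prec_a1\prec_a2\prec_a T\qquad\text{and}\qquad 0\prec_b T\prec_b1\prec_b2\prec_b V\setminus T.\]
Let $E_t:=D_t\setminus T$ for even $t$ and $E_t:=D_t\cap T$ for odd $t$, so $E_t\neq\emptyset$. Let $K$ consist of all the edges $r_tp_{t+1}$, and of the edges $p_tq_t^e$ and $q_t^er_t$ with $e\in E_t$. No step leads to the outcome $0$, so let us examine the pivots.
\begin{itemize}
\item At $p_t$ the mover ranks $D_t\setminus E_t$ below $2$ and $E_t$ above $2$. So the steps from $K$ stay in $K$, and $r_{t-1}p_t$ can be improved.
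\item At $q_t^e$ with $e\in E_t$ both edges are in $K$, and $p_tq_t^e$ can be improved.
\item At $r_t$ every step leads to $r_tp_{t+1}$, and every $q_t^er_t$ can be improved.
\end{itemize}
So $K$ contains no NE and no step leaves $K$, which proves the first claim.

Conversely, let us assume that for some acyclic preferences no NE is reachable from some profile. Then there is a cycle $\Gamma$ from which no NE is reachable. Let us first show that its mover never changes at a profile with outcome $0$. Otherwise, say, $s\imp_a s'\imp_b s''$ on $\Gamma$ with $v(s')=0$; the argument for the other order of the players is symmetric. Let $o:=v(s'')$, so $v(s)\prec_a0\prec_b o$. If $s_b=g_o$, then $s=(f_o,g_o)$ since $v(s)\neq0$. If not, $s\imp_a(f_o,s_b)\imp_b(f_o,g_o)$. Both lines of $(f_o,g_o)$ contain only $0$ and $o$, so $b$ cannot improve there. If $a$ cannot either, it is an NE. If she can, then $o\prec_a0$ and she can move to $(f_0,g_o)$, which is an NE. This contradicts the choice of $\Gamma$.

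Let us now extend the preferences linearly. By Observation~\ref{obs:basic}.\ref{b1} there is an alternating cycle made of edges only. Its successive pivots form a closed walk in the graph, along which consecutive edges have distinct outcomes. So the walk avoids the isolated edges $f_og_o$, it crosses each $q_t^e$ between $p_t$ and $r_t$, and it crosses each $r_t$ between some $q_t^e$ and $p_{t+1}$. The direction in which it crosses $r_t$ is fixed by how the mover there ranks $1$ and $2$. Hence it has no segment $r_t,q_t^d,p_t,q_t^e,r_t$, for it would then cross $r_t$ in both directions. So it crosses each $p_t$ between $r_{t-1}$ and some $q_t^e$. Therefore the walk runs through all $t\in\mathbb{Z}_{2m}$, in increasing or in decreasing order.

For each $j$ it thus visits $q_{2j}^e$ and $q_{2j+1}^d$ for some $d,e\in C_j$. Player $a$ is the mover at the pivots $q_{2j}^e$, $r_{2j+1}$, and $p_{2j+1}$. In the increasing case they yield $e\prec_a1$, $1\prec_a2$, and $2\prec_a d$, respectively. In the decreasing case all three comparisons are reversed. Either way, $\{o\in V\mid1\prec_a o\}$ splits $\mathcal{C}$.
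\end{proof}

\begin{theorem}\label{thm:weak}
Deciding whether a two-player structure given as a table is weakly acyclic is coNP-complete. The same holds if only linear preferences are considered.
\end{theorem}

\begin{proof}
Hardness follows from Lemma~\ref{lem:weak}, since $R'(\mathcal{C})$ is computable in polynomial time. For given preferences, weak acyclicity is a reachability question in a graph with $N$ vertices, so both problems are in coNP.
\end{proof}

\section{Future work}

Three questions are left open here. First, all three players of a large ring have many strategies. If one of them has at most $t$ strategies, for a fixed $t$, are there only finitely many obstructions? Theorem~\ref{thm:known} is the case $t=1$. Second, Theorem~\ref{thm:scope} shows that the existence of NE in all subgames lies in general strictly between acyclicity and the absence of forbidden rectangles, but it says nothing of the complexity of this intermediate property. Third, the bound of Proposition~\ref{prop:girth} might hold with a constant in place of the factor $2k$.

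\appendix

\section{Remaining proofs}

\begin{proof}[Proof of Observation~\ref{obs:basic}]
For Claim~\ref{b1}, the cycle has at least two movers since the preferences are acyclic. After linear extension, each maximal run of steps by one player can be replaced with a single step, by transitivity.

For Claim~\ref{b2}, each profile of one diagonal of the rectangle shares a side with each profile of the other diagonal, so the two diagonals carry disjoint sets of outcomes. Let one of the two players rank the first set above the second, and let the other player do the opposite. The four sides then form a cycle.

For Claim~\ref{b3}, given the preferences $\prec'_a$ for $h\circ v$, let $o\prec_a o'$ iff $h(o)\prec'_a h(o')$. These relations are acyclic and induce the same steps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conp}.\ref{c1}]
By Theorem~\ref{thm:known} it suffices to detect a forbidden rectangle, and we may assume that $N\geq4$. For $T\subseteq\{1,\dots,N\}$ and $x\in S_a$ let $L_T(x):=\{y\in S_b\mid v(x,y)\in T\}$. If $L_T(x)$ and $L_T(x')$ are incomparable for inclusion, the rows $x$ and $x'$ contain a forbidden rectangle. Conversely, let these rows contain a forbidden rectangle. Its two diagonals carry disjoint sets of outcomes, and $L_T(x)$ and $L_T(x')$ are incomparable whenever $T$ includes the first set and avoids the second. This condition on $T$ involves at most four outcomes.

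Naor, Schulman, and Srinivasan~\cite{NSS95} construct deterministically, in time $O(N\log N)$, an $(N,4)$-universal family of size $O(\log N)$. This is a family $\mathcal{T}$ of subsets of $\{1,\dots,N\}$ such that for every four-element set $F$, each subset of $F$ equals $F\cap T$ for some $T\in\mathcal{T}$. So the structure has no forbidden rectangle iff, for every $T\in\mathcal{T}$, the sets $L_T(x)$ form a chain. For one $T$ this is checked in time $O(N)$, by bucket-sorting the rows according to $|L_T(x)|$ and testing inclusion between consecutive rows.
\end{proof}

\end{document}
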